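# A lower bound for all step-length rules in the large-step primal-dual affine algorithm under worst-case errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The potential reduction algorithm of Gonzaga and Todd accepts any step length that lowers the potential by a constant. We bound what this freedom can achieve when steps are subject to worst-case relative errors of size $2^{-p}$. Take any nondegenerate linear program in which the basic and the nonbasic variables each form a constant fraction of all $n$ variables. Start at a central pair close to the solution, with potential parameter $n+\nu\sqrt n$. If $\kappa=\nu p+p^{3/2}$ is at most a small multiple of $\sqrt n$, there are errors under which every choice of step lengths, in every order of primal and dual steps, needs $\Omega(\sqrt nL/\kappa)$ iterations to divide the gap by $2^L$. Superlinear convergence is then impossible. For step lengths of at least $1/2$, the bound improves to $\Omega(\sqrt nL/(\nu p))$. We show that this is sharp when half the variables are basic, $p\ge2\log_2n$ and $L$ is large.

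## 1. Introduction

Consider the linear program

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A$ is $m\times n$ of rank $m$. The slacks of its dual (D) satisfy $Fs=Fc$, $s\ge0$, where the rows of $F$ span the null space of $A$. Gonzaga and Todd [4] solve this pair by reducing the potential function of Tanabe and of Todd and Ye [9],

$$\phi(x,s)=\rho\ln x^Ts-\sum_j\ln x_js_j,\qquad \rho=n+q,\quad q=\nu\sqrt n,\quad \nu\ge2 .$$

Write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $e$ for a vector of ones, and $P_A$ for the projection onto the null space of $A$. The scaled directions of the algorithm are

$$u^P=-P_{AX}X\nabla_x\phi,\qquad u^D=-P_{FS}S\nabla_s\phi .$$

An iteration replaces either $x$ by $X(e+\beta u^P)$ or $s$ by $S(e+\beta u^D)$, with $\beta>0$. The step is *admissible* if its direction has Euclidean norm at least $1/4$, the new point is strictly positive, and $\phi$ falls by at least $1/40$.

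For constant $\nu$, admissible steps give a bound of $O(\sqrt nL)$ iterations. Two possible improvements are raised in [4]. A heuristic argument suggests $O(n^{1/4}L)$ iterations, and the limit $1+2\nu/\sqrt n$ proved there for the R-order leaves room for superlinear convergence. We ask whether any rule for choosing the steps can guarantee either improvement. The answer depends on how accurately the steps are computed.

**Definition 1.1.** An *arithmetic of precision $p$* assigns an error vector $\xi$ with $\|\xi\|_\infty\le2^{-p}$ to each history of steps and each trial step. A trial step is a choice of space and of $\beta$. The computed point is $X(e+\beta u^P+\xi)$ with $AX\xi=0$, or $S(e+\beta u^D+\xi)$ with $FS\xi=0$. A *run* is any sequence of steps that are admissible as computed.

Thus the errors preserve the equality constraints. Whoever chooses the steps may know the optimal solution and the entire arithmetic in advance, and may overshoot the minimizer along the line.

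Suppose that the problem is nondegenerate, that $m/n$ is bounded away from $0$ and $1$, and that the start is central and close to optimal. We construct an arithmetic in which *every step of every run* multiplies the gap by at least

$$1-O\big((\nu p+p^{3/2})/\sqrt n\big),$$

provided the fraction is sufficiently small (Theorem 4.1). For constant $\nu$, this has three consequences.

- With $p=O(\log n)$, dividing the gap by $2^L$ takes $\Omega(\sqrt nL/\log^{3/2}n)$ iterations, for every $L$.
- No rule can guarantee $O(n^{1/4}L)$ iterations unless $p=\Omega(n^{1/6})$.
- Within the stated range of $p$, no rule can guarantee superlinear convergence.

Some dependence on $p$ is unavoidable. For $m=n/2$ and $2\log_2 n\le p\le\sqrt n/(C\nu)$, we give a rule with average ratio $1-\Omega(\nu p/\sqrt n)$ in every arithmetic (Theorem 5.1). The two bounds match for rules with $\beta\ge1/2$, and for all rules when $\nu\ge\sqrt p$.

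The closest earlier work is by Bertsimas and Luo [2]. They give examples on which several potential reduction methods need $\Omega(\sqrt nL)$ iterations even with line searches. Our bound covers arbitrary step lengths and every problem in the class above, at the price of allowing errors. Lower bounds for long-step primal-dual methods in wide neighborhoods are due to Todd and Ye [10] and Allamigeon et al. [1]. Errors in potential reduction have been studied from the side of upper bounds, for example by Schork and Gondzio [7]. We know of no earlier lower bound that trades iterations against precision for such a method.

Our proof reduces the iteration to logistic maps, which also arise in the study of affine scaling by Bruin et al. [3]. Sustained fast progress requires steps for which these maps are unstable. We show that the step lengths cannot carry enough information to control many unstable coordinates at once. This idea is borrowed from the data-rate theorems of control theory [6, 8].

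Section 2 introduces a model problem, and section 3 proves the instability result. Section 4 contains the lower bound, and section 5 the rule that shows its sharpness.

## 2. Preliminaries

### 2.1 Scaling and a model problem

We call the problem *nondegenerate* if (P) and (D) have unique nondegenerate optimal solutions $\bar x$ and $\bar s$. Let $B$ be the optimal basis, $N$ its complement, and $d=n-m$. The algorithm and Definition 1.1 are invariant under diagonal scaling, so we may take $\bar x_B=e$ and $\bar s_N=e$. With $H=A_B^{-1}A_N$, the equality constraints become

$$x_B=e-Hx_N,\qquad s_N=e+H^Ts_B .$$

A feasible pair is therefore described by $z=(x_N,s_B)\in\mathbb R^n$, and its gap is $g=x^Ts=e^Tz$. Put $\alpha=\rho/g$ and

$$\Phi(z)=\rho\ln g-\sum_j\ln z_j .$$

The vector $u^P$ minimizes $(X\nabla_x\phi)^Tu+\frac12\|u\|^2$ subject to $u_B=-Qu_N$, where $Q=X_B^{-1}HX_N$. Hence $u^P_N=(I+Q^TQ)^{-1}(e-\alpha x_N-Q^Te)$. As $g\to0$ we have $Q=O(g)$, while $0<\alpha z_j\le\rho$. The dual side is symmetric, and so

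$$u^P_N=e-\alpha x_N+O(g),\qquad u^D_B=e-\alpha s_B+O(g),\qquad \phi=\Phi(z)+O(g). \tag{1}$$

The remaining components of $u^P$ and $u^D$ are $O(g)$. The central pair with $x_js_j=\mu$ for all $j$ has $z_j=\mu(1+O(\mu))$. The constants in $O(g)$ and $O(\mu)$ may depend on the problem and on $\nu$, but not on the point.

We also have $\phi\ge q\ln g+n\ln n$, with equality at central pairs. Thus a run from the central pair with parameter $\mu$ has $g\le n\mu$ throughout.

If $H=0$, all the remainders in (1) vanish. This is the *model problem*

$$\min\Big\{\sum_{j>m}x_j:\ x_1=\dots=x_m=1,\ x\ge0\Big\}. \tag{2}$$

A step for it updates one of the two blocks of $z$ by

$$z_j^+=z_j\big(1+\beta(1-\alpha z_j)+\xi_j\big). \tag{3}$$

A *descent* is a sequence of steps (3) that keeps $z$ positive and never increases $\Phi$. Every run on (2) is a descent.

### 2.2 Centrality and progress

Fix $\gamma\in(0,1/2]$ and assume $\gamma n\le m\le(1-\gamma)n$. Until the end of section 4, $C$ denotes positive constants that depend only on $\gamma$ and may change from line to line. The two blocks play symmetric roles, so we assume $d\ge m$. We write $\varepsilon=2^{-p}$, with $p\ge2$.

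Let $h(y)=y-1-\ln y$, and measure centrality by

$$\psi(z)=\sum_jh(nz_j/g)=\min_{a>0}\sum_jh(az_j)\ge0 .$$

Then

$$\Phi=q\ln g+\psi+n\ln n. \tag{4}$$

Our errors will affect only $M\le d/2$ primal coordinates. Starting from $z=\mu e$, all iterates are then *$M$-points*, by which we mean positive points of the form

$$x_N=t\,(v_1,\dots,v_M,1,\dots,1),\qquad s_B=re .$$

**Proposition 2.1.** At an $M$-point with $\psi\le\gamma n/6$,

$$|\ln(nt/g)|+|\ln(nr/g)|\le C\sqrt{\psi/n}. \tag{5}$$

If a step leads from such a point to an $M$-point without increasing $\Phi$, then

$$\ln\frac g{g^+}\le C\,\frac{\sqrt\psi+\sqrt{\psi^+}}{\sqrt n},\qquad \sqrt{\psi^+}\le\sqrt\psi+C\nu. \tag{6}$$

**Proof.** We have $(\ln y)^2\le3h(y)$ whenever $h(y)\le1/3$ or $y\ge1$. Each of $t$ and $r$ occurs at least $\gamma n/2$ times in $z$, which gives (5).

One of these two values, say $y$, is unchanged by the step. So $\ln(g/g^+)=\ln(ny/g^+)-\ln(ny/g)$, and the first part of (6) follows from the same inequality. By (4),

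$$\psi^+-\psi\le q\ln(g/g^+)\le C\nu(\sqrt\psi+\sqrt{\psi^+}),$$

which gives the second part. ∎

Fast progress therefore requires a large value of $\psi$. We will choose errors that keep $\psi$ small.

### 2.3 The logistic form of a step

Dual steps leave $v$ unchanged. For a primal step, define

$$w=\alpha t,\qquad \tau=1+\beta(1-w),\qquad \lambda=\beta w/\tau,\qquad \theta_j=1+\beta(1-wv_j).$$

Positivity requires $\tau>0$, and hence $\lambda>0$. With $f_\lambda(v)=v(1+\lambda(1-v))$, equation (3) gives

$$t^+=\tau t,\qquad v_j^+=\frac{v_j(\theta_j+\xi_j)}\tau=f_\lambda(v_j)+\frac{v_j\xi_j}\tau,\qquad \frac1\tau-1=\frac{\lambda(w-1)}w. \tag{7}$$

Note that $\theta_j>0$ if and only if $v_j<1+1/\lambda$. Put

$$V=\sum_{j\le M}v_j,\qquad R=Mp+\nu^2 .$$

**Proposition 2.2.** Consider an $M$-point with all $v_j\ge\varepsilon/2$, and with $(\psi+\nu^2)/n$ sufficiently small in terms of $\gamma$. Then

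$$\psi\le C\big(n(w-1)^2+V+R\big). \tag{8}$$

Moreover, there is $\Lambda\ge5$, depending only on $\gamma$, with the following property. If a primal step with $\lambda>\Lambda$ and all $\theta_j>0$ leads to an $M$-point without increasing $\Phi$, then $\psi\le CR$ and $V^+\le CR$.

**Proof.** By (5), both $w$ and $\alpha r$ lie in $[1/2,2]$, where $h(y)\le(y-1)^2$. Since $\sum\alpha z_j=\rho$,

$$m(\alpha r-1)=q-(d-M)(w-1)-\sum_{j\le M}(wv_j-1).$$

The last sum is at most $\min\{2V+M,3n\}$ in absolute value. Thus

$$m(\alpha r-1)^2\le C\big(\nu^2+n(w-1)^2+V+M\big).$$

Also $h(wv_j)\le2v_j+\ln(4/\varepsilon)$. Substituting these bounds into $\psi\le\sum h(\alpha z_j)$ proves (8).

For a step as described, all $v_j<2$, so $V\le2M$. We have $\tau=(t^+/r)/(t/r)$. By (6), we may apply (5) at both points, obtaining $|\ln\tau|\le C(\sqrt\psi+\nu)/\sqrt n$. The last identity in (7) now gives $n(w-1)^2\le C(\psi+\nu^2)/\lambda^2$. By (8),

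$$\psi\le C_0\big((\psi+\nu^2)/\lambda^2+R\big),$$

where $C_0$ depends only on $\gamma$. Take $\Lambda=\max\{5,\sqrt{2C_0}\}$. Then $\psi\le CR$, and $\psi^+\le CR$ by (6). Finally, $y\le2h(y)+2$ and $nt^+/g^+\ge1/2$ imply $V^+\le4(\psi^++M)\le CR$. ∎

We call a primal step *short* if $\lambda\le3.9$, *long* if $3.9<\lambda\le\Lambda$, and *very long* if $\lambda>\Lambda$. The threshold $3.9$ serves two purposes. Above it, the logistic map expands by more than $2$ on the relevant set. Below it, a step taken when $\psi$ is large must lower the potential in proportion to $\lambda\psi$, apart from terms that we can control.

## 3. Instability of long steps

Let $\zeta=10^{-4}\Lambda^{-2}$. A *pause* is a composition of any number of maps $f_\lambda$, possibly none, whose parameters are positive and sum to at most $\zeta$. A *schedule of length $T$* consists of pauses $G_0,\dots,G_T$ and numbers $\lambda_1,\dots,\lambda_T\in[3.9,\Lambda]$. The orbit of a number $v$ is

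$$v^{(0)}=G_0(v),\qquad v^{(i)}=G_i\big(f_{\lambda_i}(v^{(i-1)})\big)\quad(1\le i\le T).$$

A vector *survives* the schedule if the orbits of all its coordinates lie in $(0,1+1/3.9)$.

**Proposition 3.1.** There is $C_1$, depending only on $\Lambda$, such that the following holds. Let $0<\ell\le1/2$, $T\ge C_1\ln(1/\ell)$ and $M\ge C_1T^2$. Then every box in $[0,\Lambda]^M$ with sides of length at least $\ell$ contains a vector that survives no schedule of length $T$. If only schedules with empty pauses are allowed, $M\ge C_1T$ suffices.

**Proof.** We bound the volume that survives one schedule, and then count the schedules that differ appreciably.

*Pauses.* On the complex disc $|v|\le3\Lambda$ we have $|f_\lambda(v)-v|\le10\Lambda^2\lambda$. By induction on the number of factors, every pause satisfies

$$|G(v)-v|\le10^{-3}\qquad(v\in\mathbb C,\ |v|\le2\Lambda). \tag{9}$$

Cauchy's estimate gives $0.999\le G'\le1.001$ on $[-\Lambda,\Lambda]$.

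*One schedule.* Let $J=[-0.001,1.26]$, and let $W=G\circ f_\lambda$ with $G$ a pause and $3.9\le\lambda\le\Lambda$. Since $f_\lambda(J)\subset[-\Lambda,\Lambda]$, the map $W$ has two monotone branches on $J$ and is $3\Lambda$-Lipschitz there. If $v$ and $W(v)$ both lie in $J$, then $f_\lambda(v)\le1.261$, so

$$f_\lambda'(v)^2=(1+\lambda)^2-4\lambda f_\lambda(v)\ge4.9^2-4(3.9)(1.261)>2.08^2 .$$

Thus $|W'(v)|\ge2.07$. It follows that taking the preimage in $J$ of a subset of $J$ multiplies its measure by at most $2/2.07<0.97$.

For a fixed schedule, the set of $v\in[0,\Lambda]$ whose orbit stays in $J$ therefore has measure at most $2(0.97)^T$. For large $C_1$, the fraction of the box on which all $M$ orbits stay in $J$ is at most

$$\big(2(0.97)^T/\ell\big)^M\le \exp(-TM/50). \tag{10}$$

*All schedules.* Put $\delta=10^{-3}(4\Lambda)^{-T}$. By (9),

$$G(v)-v=\sum_{k\ge0}a_k(v/2\Lambda)^k$$

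with real $a_k\in[-1,1]$. Following the standard entropy estimate for analytic functions [5], group the pauses by their first $\lceil\log_2(8/\delta)\rceil$ coefficients, placed in intervals of length $\delta/4$. There are at most $\exp(CT^2)$ groups. Two pauses in one group differ by at most $\delta$ on $[-\Lambda,\Lambda]$.

Group each $\lambda_i$ into intervals of length $\delta$ as well. The schedules then fall into at most $\exp(CT^3)$ classes, or $\exp(CT^2)$ classes if the pauses are empty. Choose a representative of each class.

Suppose that a number survives some schedule, and let $D_i$ be the distance at time $i$ between its orbit and its orbit under the representative. Then $D_0\le\delta$, and $D_i\le3\Lambda D_{i-1}+2\delta$ provided both orbits lie in $J$ at time $i-1$. By induction, $D_i\le\delta(4\Lambda)^i\le10^{-3}$, and the orbit under the representative stays in $J$.

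By (10), the vectors that survive some schedule are contained in a fraction at most $\exp(CT^3-TM/50)$ of the box. For empty pauses the fraction is at most $\exp(CT^2-TM/50)$. In each case it is less than one when $C_1$ is large. ∎

## 4. Rate of convergence

We write $g_k$ for the gap after $k$ steps.

**Theorem 4.1.** For each $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. Let the problem be nondegenerate with $\gamma n\le m\le(1-\gamma)n$, and let $\nu\ge2$ and $p\ge2$. Consider either

(a) all runs, with $\kappa=\nu p+p^{3/2}$; or

(b) the runs in which every $\beta$ is at least $1/2$, with $\kappa=\nu p$.

Suppose that $\kappa\le\sqrt n/C$. Then, for every central pair with sufficiently small gap, there is an arithmetic of precision $p$ in which all these runs from that pair satisfy

$$g_{k+1}\ge g_k\exp(-C\kappa/\sqrt n)\qquad\text{for all }k. \tag{11}$$

In particular, they need $\Omega(\sqrt nL/\kappa)$ steps to divide the gap by $2^L$, and neither $\{x^k\}$ nor $\{s^k\}$ converges R-superlinearly. For problem (2), every central pair is allowed, including $x=s=e$.

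**Proof.** In steps 1–4 we prove (11) for descents in the model problem from $z=\mu e$. Step 5 transfers the result to general problems.

Let $T=\lceil C_1\ln(4/\varepsilon^2)\rceil$. Take $M=\lceil C_1T^2\rceil$ in case (a) and $M=\lceil C_1T\rceil$ in case (b). Set

$$E=K(\nu^2T^2+R),\qquad \omega=\sqrt{E/n},$$

where $K$ is a large constant depending only on $\gamma$. The constants used to choose $K$ below are independent of $K$. Once $K$ is fixed, $\sqrt E$ is of order $\kappa$. The hypothesis then lets us make $\omega$ as small as we wish. In particular, $M\le E\le d/2$.

We will show that $\psi\le2E$ throughout. Inequality (11) then follows from (6).

*Step 1: the arithmetic.* Errors are made only in the first $M$ coordinates of primal steps. They are made only if $\tau\in[1/2,2]$, and only if the history is a descent along which $\psi\le2E$. There are two rules.

1. If some $\theta_j\le\varepsilon$, put $\xi_j=-\varepsilon$. The computed point is not positive, so this step cannot be taken.
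2. Otherwise, if the step is long and no *round* is open, choose $\xi\in[0,\varepsilon]^M$ so that $v^+$ is a vector given by Proposition 3.1. Taking this step opens a round.

All other errors are zero. A round is closed by a very long step, or as soon as the parameters $\lambda$ of its short steps sum to more than $\zeta$.

Consider any step taken while $\psi\le2E$. By (6), $\psi^+\le3E$ if $K$ is large. Hence (5) gives

$$nt/g,\ \ nr/g,\ \ w,\ \ \tau\ =\ 1+O(\omega), \tag{12}$$

where the first three estimates hold both before and after the step. So the rules apply to each primal step taken, and each such step has all $\theta_j>\varepsilon$.

If $v_j\le1$, then $v_j^+\ge v_j$. If $v_j>1$, then $v_j^+\ge\theta_j/\tau\ge\varepsilon/2$. Thus $v_j\ge\varepsilon/2$ always holds. Also $f_\lambda(v)\le\max\{v,1+\lambda/4\}$, and a long step requires all $v_j<1.26$. Therefore

$$v_j^+\le\max\{v_j,\Lambda\}\qquad\text{for short and long steps}, \tag{13}$$

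whatever choice is made in rule 2. By (7), the vectors available in rule 2 form a box in $[0,\Lambda]^M$ with sides at least $\varepsilon^2/4$. So that rule is well defined.

Every long step belongs to a round, and *a round contains at most $T+1$ long steps*. Indeed, all $v_j$ lie in $(0,1+1/3.9)$ just before each long step. If $T+1$ long steps followed the opening step within its round, the vector chosen in rule 2 would survive a schedule of length $T$. In case (b) we have $\lambda\ge1/8>\zeta$, so any short step closes the round and the pauses are empty.

Now suppose that $k_1$ is the first index with $\psi_{k_1}>2E$. Steps 2–4 concern the iterations up to $k_1$ and derive a contradiction.

*Step 2: points with $\psi\ge E$.* Initially $V=M$. After a very long step, $V\le CR$ by Proposition 2.2. By (13), it follows that $V\le CR+\Lambda M\le CR$ at all times.

Since $R\le E/K$, Proposition 2.2 shows for large $K$ that no very long step is taken from a point with $\psi\ge E$. At such a point, (8) also gives

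$$n(w-1)^2\ge E/C. \tag{14}$$

*Step 3: short steps lower the potential.* Consider a short step from a point with $\psi\ge E$. It carries no error. Put $D=d-M$ and $y=\tau-1=-\beta(w-1)$. Then

$$\frac{g^+}g=1+\frac{Dwy+Y}\rho,\qquad Y=\beta\sum_{j\le M}wv_j(1-wv_j)\le\frac{\beta M}4 .$$

Consequently,

$$\Phi^+-\Phi\le\Big[\rho\ln\Big(1+\frac{Dwy}\rho\Big)-D\ln(1+y)\Big]+\frac{\beta M}2-M\ln\tau+\sum_{j\le M}\ln\frac{v_j}{v_j^+}.$$

By (12), $\beta=\lambda(1+O(\omega))$. Taylor expansion shows that the bracket equals

$$-\beta D(w-1)^2\Big(1-\frac\beta2\Big(1-\frac{Dw^2}\rho\Big)+O(\omega)\Big).$$

Because $d\ge n/2$, we have $Dw^2/\rho\ge\frac12-O(\omega)$. The last factor is therefore at least $1-3.9/4-O(\omega)\ge0.02$. By (14), the bracket is at most $-\lambda E/C$.

The next two terms are at most $C\lambda M$. For a coordinate with $v_j\le\Lambda$, we claim that $\ln(v_j/v_j^+)\le4\Lambda\lambda p$. If $\lambda\le1/(2\Lambda)$, this follows from $v_j^+/v_j\ge1-\lambda\Lambda$. Otherwise it follows from $v_j^+/v_j\ge\varepsilon/2$. Since $Mp\le E/K$, we obtain for large $K$

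$$\Phi^+-\Phi\le-\frac{\lambda E}C+\sum_{j:\,v_j>\Lambda}\ln\frac{v_j}{v_j^+}. \tag{15}$$

*Step 4: $\psi$ cannot reach $2E$.* Let $k_0$ be the least index such that $\psi_k\ge E$ for all $k_0\le k\le k_1$. Since $\psi_0=0$, (6) gives $\psi_{k_0}\le3E/2$ for large $K$. Let $Z$ be the sum of $\lambda$ over the short steps from $k_0$ to $k_1$.

No very long step occurs in this interval. By (13), a coordinate that is at most $\Lambda$ remains so. A coordinate above $\Lambda$ can be changed only by short steps. Hence the last terms in (15) telescope, to a total of at most $V_{k_0}+M\ln(2/\varepsilon)\le CR$. Long steps and dual steps do not increase $\Phi$, so

$$\Phi_{k_1}-\Phi_{k_0}\le-ZE/C+CR. \tag{16}$$

Each round meeting the interval, except possibly the first and the last, contributes more than $\zeta$ to $Z$. So there are at most $(T+1)(2+Z/\zeta)$ long steps, and the sum of $\lambda$ over all primal steps is at most $CT(1+Z)$.

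By (7) and (12), each primal step has $\ln(t/t^+)\le C\omega\lambda$. Using (12) at the two ends of the interval, we get

$$q\ln(g_{k_0}/g_{k_1})\le Cq\omega T(1+Z)=C\nu T\sqrt E\,(1+Z). \tag{17}$$

Combining (4), (16), (17) and the definition of $E$ yields

$$\frac E2\le\psi_{k_1}-\psi_{k_0}\le-\frac{ZE}C+\frac{CE(1+Z)}{\sqrt K}.$$

For large $K$ this fails for every $Z\ge0$. Thus $\psi\le2E$ throughout, and (11) holds for the model problem.

*Step 5: general problems.* Start from the central pair with parameter $\mu$. We maintain a model descent $\hat z$ from $\mu e$, using the same spaces and step lengths as the run, in the arithmetic above with precision $p+1$. Each block of $z$ that has been moved will equal the corresponding block of $\hat z$. An unmoved block agrees with it up to factors $1+O(\mu)$.

Suppose that this holds so far. Then $\psi(z)\le n$, so each $z_j/g$ is bounded below in terms of $n$. By (1) and (4), an admissible step has $g^+/g$ bounded above in terms of $n$, and hence so are the ratios $z_j^+/z_j$. For small $\mu$, the direction has norm at least $1/5$ on the moving block. Thus every admissible step has $\beta\le\bar\beta$, where $\bar\beta$ depends only on $n$.

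For a trial step with $\beta>\bar\beta$, make no error. For $\beta\le\bar\beta$, choose the error so that the moving block equals the computed block of $\hat z$. By (1), this requires an error of at most $\varepsilon/2+O(\mu)$ in that block. The equality constraints then require errors $O(\mu)$ in the other coordinates. Both are at most $\varepsilon$ for small $\mu$.

If this step is admissible, then $\hat z^+>0$ and

$$\Phi(\hat z^+)\le\Phi(\hat z)-\tfrac1{40}+O(\mu)\le\Phi(\hat z).$$

So $\hat z$ remains a descent, which completes the induction. On histories not covered by this construction, we make no errors.

The two gaps agree up to a factor $1+O(\mu)$, uniformly in $k$, so (11) follows with a larger $C$. Finally, (12) shows that both $\|x^k-\bar x\|$ and $\|s^k-\bar s\|$ are at least fixed positive multiples of $g_k$. This excludes R-superlinear convergence. ∎

## 5. An over-relaxed rule

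We now show that precision does buy speed. The rule below uses over-relaxation, as in Young's method for linear systems [13]. Most of its steps keep the potential nearly constant, in the spirit of Tunçel [12]. It also inserts centering steps between long ones, as Tsuchiya and Monteiro [11] do for affine scaling. Its purpose is to test the lower bound, so we state it in the coordinates $z$, which depend on the optimal solution. It uses no advance knowledge of the errors.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let the problem be nondegenerate with $m=n/2$, let $\nu\ge2$, and suppose that $2\log_2n\le p\le\sqrt n/(C\nu)$. From any central pair with sufficiently small gap, there is a rule with $1/2\le\beta\le5$ that, in every arithmetic of precision $p$, generates a run satisfying

$$g_k\le g_0\exp\Big(-\frac{\nu pk}{C\sqrt n}\Big)\qquad(k\ge p).$$

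**Proof.** Taking $C$ large forces $n$ and $p$ to be large and $\nu p/\sqrt n$ to be small. Note that $\varepsilon\le n^{-2}$. By (1), for small $\mu$, a step with $\beta\le5$ is a model step with error at most $2\varepsilon$.

*The rule without errors.* First suppose that $x_N=te$ and $s_B=re$. Put $\sigma=\ln(1+q/m)$ and define the *lags* of the two blocks by

$$a_P=\sigma+\ln(t/r),\qquad a_D=\sigma-\ln(t/r).$$

They sum to $2\sigma$, and both equal $\sigma$ initially. We describe primal steps; dual steps are symmetric.

With $r$ fixed, write $\Phi$ as a function $U(a)$ of $a=a_P$. Then

$$U'(a)=m(w-1),\qquad w-1=\frac{(m+q)(\exp(a)-1)}{m\exp(a)+m+q}.$$

For $a\ge0$ we have $0\le-U'(-a)\le U'(a)$, and so $U(-a)\le U(a)$. All lags below are $O(p\sigma)$. We may therefore assume that the approximations $w-1\approx a/2$ and $m\sigma^2\approx2\nu^2$ hold to within one percent.

We use two kinds of step.

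- A *centering*, used when $a\ge2\sigma$, takes $\beta=1/(2w-1)$, so that $\lambda=1$. The new lag lies in $[0.48a,0.52a]$.
- A *reflection*, used when $a\ge0.9\sigma$, takes $\beta=(1-\exp(-2a+\sigma/2))/(w-1)$, which is close to $4-\sigma/a$. The new lag is $-a+\sigma/2$, so the lag of the other block becomes $a+3\sigma/2$.

Both steps have $1/2\le\beta\le5$, $\lambda\le5$, and a direction of norm $\sqrt m(w-1)>1$. A reflection lowers $\Phi$ by at least

$$U(a)-U(a-\sigma/2)\ge0.99\,\frac m4\Big(a\sigma-\frac{\sigma^2}4\Big)>1 .$$

A centering lowers it by at least $U(a)-U(0.52a)>1$.

Begin with a primal reflection. Then let the blocks take alternate turns, starting with the dual, in cycles of $T=2\lfloor p/8\rfloor$ turns. Each of the first two turns of a cycle is a centering followed by a reflection. Every other turn is a single reflection.

By induction, each turn starts with lag at least $2.3\sigma$, so all these steps are defined. Each turn adds at most $2\sigma$ to the lag passed on. Thus a cycle that starts with lag $a$ ends with lag at most $0.55a+2T\sigma$, and no lag exceeds $7T\sigma$ in absolute value.

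Turn $i\ge3$ of a cycle starts with lag at least $(i-1)\sigma$, and lowers $\ln(tr)$ by at least that amount. Every step lowers $\ln(tr)$, so a cycle of $T+2$ steps lowers it by $\Omega(\sigma T^2)$.

*The effect of errors.* Now let $t$ and $r$ be the means of the two blocks, and apply the same rule. Define the *spread* $\Delta$ of a block as its largest relative deviation from its mean. Initially both spreads are at most $\varepsilon$, and both lags are $\sigma+O(\varepsilon)$.

We use (7) for all coordinates of the moving block, together with

$$f_\lambda(v)-1=(1-\lambda)(v-1)-\lambda(v-1)^2 .$$

As long as $\Delta\le\sqrt\varepsilon$, these give

$$t^+=\tau t\,(1+O(\varepsilon)),\qquad \Delta^+\le|1-\lambda|\Delta+O(\varepsilon).$$

A centering therefore resets the spread to $O(\varepsilon)$, while a reflection gives $\Delta^+\le4\Delta+O(\varepsilon)$. A block is reflected at most $T/2$ times between centerings. Hence its spread is always $O(2^{p/4}\varepsilon)$, which is below $\sqrt\varepsilon$.

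It follows that each new lag differs from its nominal value by $O(\varepsilon)$. Also $\Phi$ differs from its value at $(te,re)$ by $O(n\varepsilon)$. The norm of the model direction is still at least $\sqrt m(w-1)$. Since $\varepsilon\le n^{-2}$, the bounds on the lags and on the progress persist. By (1), every step is admissible.

Finally, $g=n\sqrt{tr}\,\cosh(\frac12\ln(t/r))$, and the logarithm of the last factor is $O(T^2\sigma^2)$. For $k\ge p$, the number of completed cycles is $\Omega(k/T)$. Thus $\ln(g_0/g_k)=\Omega(\sigma Tk)=\Omega(\nu pk/\sqrt n)$. ∎

**Corollary 5.1.** Under the hypotheses of Theorem 5.1, with $C$ sufficiently large, let $L\ge\nu p^2/\sqrt n$. The least number of iterations in which a rule with $\beta\ge1/2$ can guarantee to divide the gap by $2^L$ at precision $p$ is

$$\Theta\Big(\frac{\sqrt n\,L}{\nu p}\Big).$$

If $\nu\ge\sqrt p$, the same holds with no restriction on $\beta$.

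**Proof.** Combine Theorems 4.1 and 5.1. If $\nu\ge\sqrt p$, then $p^{3/2}\le\nu p$. ∎

## 6. Concluding remarks

a) Theorem 4.1 is a worst-case statement about errors. It does not assert that a particular floating-point system, or independent random noise, produces the same behavior. The errors cannot be dropped from it: Theorem 5.1 includes exact arithmetic, where taking $p$ of order $\sqrt n/\nu$ gives a rate independent of $n$.

b) For unrestricted step lengths and constant $\nu$, a factor $\sqrt p$ separates our two bounds. It arises because many very short steps between two long ones give extra control, which Proposition 3.1 overcomes by using order $T^2$ coordinates instead of order $T$. We do not know whether a rule can exploit this.

c) The argument uses the directions of [4], a fixed value of $\rho$, steps in one space at a time, and monotonicity of the potential. It does not cover methods that give up one of these features.
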